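# Smoothness Saturation in Infinite-Horizon Risk-Aware Reinforcement Learning: Minimax Regret with the Squared Exponential Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk-aware reinforcement learning (RL) along a single trajectory, where a nested coherent risk measure evaluates the agent's entire reward stream, learning included. Rewards are deterministic, and the optimal relative action-value function has bounded norm for the squared exponential kernel in a fixed dimension $d$. Without a simulator, we show that the minimax regret over $T$ steps is $\tilde\Theta(T^{(d+2)/(d+4)})$ for every law-invariant coherent risk measure other than the expectation and the worst case. This is the rate usually associated with twice differentiable functions, although the functions here are analytic. It is attained by one deterministic algorithm that is never told the risk measure.

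For conditional value-at-risk, we also determine the effect of the two assumptions used in earlier work. A simulator of next states gives minimax regret $\tilde\Theta(T^{1-2/d})$ for $d\ge3$. Bellman closure leaves the exponent $(d+2)/(d+4)$ unchanged when large action sets are allowed. The two together give polylogarithmic regret. The results are statistical: our algorithms enumerate quasi-polynomially many hypotheses.

## 1 Introduction

An agent that manages a portfolio or a long course of treatment cannot restart, and the losses it suffers while learning count like any others. Nested coherent risk measures (Ruszczyński, 2010) give a time-consistent way to evaluate such a reward stream. When the state or action space is large, the agent must also generalize from what it has seen.

Lam et al. (2023) combined nested coherent risk with kernel function approximation in episodic Markov decision processes (MDPs). They make two assumptions. A *weak simulator* returns samples of the next state, and the risk-aware Bellman operator maps every bounded function into a ball of a reproducing kernel Hilbert space (RKHS). We call the second property *closure*. For the squared exponential (SE) kernel, they state a regret bound of order $\sqrt T$ up to logarithms, as in risk-neutral RL. They leave open whether the simulator can be removed and whether the horizon can be infinite.

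*What can be learned when both restrictions are lifted?* We evaluate the learning algorithm itself by the nested objective over one trajectory of length $T$. Our basic assumption is *realizability*: only the optimal action-value function has to lie in the RKHS ball. For conditional value-at-risk (CVaR) at any fixed level in $(0,1)$ and the SE kernel, we obtain the following minimax regrets, up to logarithmic factors.

| | No simulator | Weak simulator |
|---|---|---|
| Realizability | $T^{(d+2)/(d+4)}$ | $T^{1-2/d}$ if $d\ge3$; polylogarithmic if $d\le2$ |
| Realizability and closure | $T^{(d+2)/(d+4)}$ (large action sets allowed) | polylogarithmic |

*Why does smoothness stop helping?* A coherent risk measure evaluates the agent under tilted transition laws. Under these laws, observations bound the optimal value only from above. Such one-sided information cannot be extrapolated, however smooth the function is. A kernel section is within $\epsilon$ of its peak only on a ball of radius about $\sqrt\epsilon$, so the agent has $\epsilon^{-d/2}$ places to search.

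There are two challenges in matching this count. First, without closure, Bellman backups of the agent's estimates have no structure, so regression is unavailable. Second, every change of the estimate along the trajectory has a cost. Our contributions are as follows.

- We give a deterministic, simulator-free algorithm with regret $\tilde O(T^{(d+2)/(d+4)})$ under SE realizability. Neither the algorithm nor its bound depends on the risk measure (Theorem 1).
- We prove a matching lower bound for every law-invariant coherent risk measure except the expectation and the worst case. It needs only $2d+1$ actions (Theorem 2).
- We determine the minimax regret for CVaR with a weak simulator. Under SE realizability alone, $\tilde O(\sqrt T)$ regret is possible exactly when $d\le4$ (Theorems 3 and 4).
- For Matérn kernels with boundedly many states and no simulator, we show that the exponent improves with the smoothness $\nu$ until $\nu=2$ and is constant afterwards (Corollary 1).

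### 1.1 Related Work

Episodic regret under nested risk has been studied for tabular MDPs (Du et al., 2023), model classes (Chen et al., 2024), and mini-batch risk measures (Ruszczyński & Zhang, 2026). Shen et al. (2013) developed the average-risk optimality equation. Wang & Delage (2025) prove asymptotic convergence of a tabular algorithm for it that resamples transitions. A recent preprint (arXiv:2612.48973) studies robust *policy* regret from one nominal trajectory, which is a different criterion. In risk-neutral average-reward RL, closure-type assumptions give $\tilde O(\sqrt T)$ regret without a simulator (He et al., 2024).

By duality, our regret is regret against the value of a robust MDP whose transitions are chosen by an unobserved opponent. Tabular episodic versions are studied by Tian et al. (2021), Appel & Kosoy (2025) and Liu et al. (2026). Appel & Kosoy also obtain $\sqrt T$ regret for robust linear bandits defined by linear equality constraints. Their market of betting hypotheses is the closest precursor of our first algorithm. These results do not give kernel rates.

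We borrow several other ideas. Approximation by maxima of quadratics comes from max-plus methods in control (Fleming & McEneaney, 2000; Gaubert et al., 2011). The bonus in our weight update is in the spirit of Zhang (2022). Our second algorithm uses the balancing prices of Aurenhammer et al. (1998), also known as tropical medians (Comăneci & Joswig, 2024), and rebuilds them on the binary schedule of Bentley & Saxe (1980). Theorem 2 uses the change of measure of Auer et al. (2002). Theorem 3(b) is a standard eluder argument (Russo & Van Roy, 2013), included to complete the table.

## 2 Coherent Risk Measures

We work with rewards. A map $\rho$ on the bounded random variables of an atomless probability space is *coherent* if it is monotone, super-additive, positively homogeneous and translation invariant. Throughout, $\rho$ is coherent and law invariant. We write $\bar\rho(Z)=-\rho(-Z)$, which is sub-additive. The *worst case* is $\rho=\operatorname{ess\,inf}$.

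Let $\gamma(p)$ be the value of $\rho$ at a Bernoulli($p$) variable. We call $\rho$ a *tail measure* if $\gamma(p)=0$ for some $p\in(0,1)$. CVaR and entropic value-at-risk are tail measures at every level in $(0,1)$.

**Empirical estimation of the risk.** We call $\rho$ *estimable* if finitely many i.i.d. samples estimate it to any prescribed accuracy and confidence, uniformly over laws on $[0,1]$. CVaR is estimable with polynomially many samples.

## 3 Problem Setting

An MDP has a set $\mathcal Z$ of admissible state-action pairs $z=(x,a)$, with a finite nonempty set of actions at each state. It has a transition kernel $\mathbb P$ and a deterministic reward $r:\mathcal Z\to[0,1]$, both unknown. At step $t$ the agent observes $x_t$, chooses $a_t$, receives $r_t=r(z_t)$, and moves to $x_{t+1}\sim\mathbb P(\cdot|z_t)$. There are no resets. All maps are assumed measurable.

### 3.1 Risk-Aware Objective

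A learning algorithm is a history-dependent policy $\pi$. For a bounded function $Y$ of the history up to $x_{T+1}$, define

$$\mathcal E_{T+1}Y=Y,\qquad \mathcal E_tY=\mathbb E_t\big[\rho(\mathcal E_{t+1}Y)\big].$$

Here $\rho$ acts on $x_{t+1}\sim\mathbb P(\cdot|z_t)$, and $\mathbb E_t$ averages over the agent's own randomness at step $t$. Put $\mathcal E=\mathcal E_1$ and $\bar{\mathcal E}[Y]=-\mathcal E[-Y]$. The objective is $J_T^\pi=\mathcal E[\sum_{t\le T}r_t]$. For a deterministic policy, this is $r_1+\rho(r_2+\rho(r_3+\cdots))$.

### 3.2 Bellman Equation and Regret

Let $(D^\rho V)(z)=\rho(V(x'))$ with $x'\sim\mathbb P(\cdot|z)$. The average-risk optimality equation is

$$g^\star+Q^\star=r+D^\rho V^\star,\qquad V^\star(x)=\max_aQ^\star(x,a).\tag{1}$$

For a bounded solution, backward induction gives $|\sup_\pi J_T^\pi-Tg^\star|\le2\|Q^\star\|_\infty$. In particular, $g^\star\in[0,1]$. We define the regret as

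$$\mathfrak R_T=Tg^\star-J_T^\pi=\bar{\mathcal E}\Big[\sum_{t\le T}(g^\star-r_t)\Big].\tag{2}$$

**Remark 1.** Up to a constant, Eq. (2) is the regret of Lam et al. (2023) for one episode of length $T$, with history-dependent policies allowed. It differs from a sum of policy gaps over many short episodes, and our results do not concern that sum. Small regret bounds the risk of the whole learning process. It need not identify an optimal stationary policy.

### 3.3 Weak Simulator

A weak simulator returns independent samples from $\mathbb P(\cdot|z)$ for any $z$, and no rewards. We do not limit the number of calls, and we count their outcomes as the agent's own randomness.

### 3.4 Non-linear Function Class

We identify $\mathcal Z$ with a known subset of $\Omega=[M]\times[0,1]^d$. The label in $[M]$ records the discrete parts of the state and action. For a kernel $k$ on $\mathbb R^d$ with $k(y,y)=1$, let $\mathcal H$ be the RKHS on $\Omega$ with kernel

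$$\mathbb 1\{i=i'\}\,\big(1+k(y,y')\big)/2.$$

Thus $\mathcal H$ contains the constants, and $\|F\|_\infty\le\|F\|_{\mathcal H}$. The norm of a function on $\mathcal Z$ is the least norm of an extension to $\Omega$. Unless stated otherwise, $k$ is the SE kernel with a fixed length scale.

**Assumption 1 (realizability).** Eq. (1) has a solution with $\|Q^\star\|_{\mathcal H}\le R$.

**Assumption 2 (closure).** Every bounded $V$ satisfies $\|r+D^\rho V\|_{\mathcal H}\le R(1+\|V\|_\infty)$.

The agent knows $T$, $k$ and $R$. Constants may depend on $d,M,k,R$, and $T$ is sufficiently large.

## 4 Risk-Aware RL Algorithms

Both algorithms represent value functions as maxima of fixed basis functions. Both try to earn a target reward per step, which an outer schedule adjusts.

**Representation.** Let $B=2R$ and $\mathcal F=\{F+R:\|F\|_{\mathcal H}\le R\}$, so that members of $\mathcal F$ take values in $[0,B]$. Suppose there are $s\in(0,2]$ and $\Lambda>0$ such that, for every $F\in\mathcal F$ and $(i,y)\in\Omega$, some vector $p$ with $|p|\le\Lambda$ satisfies

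$$F(i,y')\ge F(i,y)+p\cdot(y'-y)-\Lambda|y'-y|^s\quad\text{for all }y'\in[0,1]^d.\tag{3}$$

For the SE kernel, this holds with $s=2$.

**Lemma 1.** *There is a constant $C_1\ge2B+2$ with the following property. For an integer $m\ge1$, put $N=M(3m+1)^d$ and $\omega=C_1m^{-s}$. There are functions $\psi_1,\dots,\psi_N:\Omega\to[-B,0]$ such that, for every $F\in\mathcal F$, the coefficients $\hat F_j=\inf_\Omega(F-\psi_j)$ lie in $[0,B]$. Moreover, for every $z\in\Omega$ and $l\in[N]$, at least $l$ indices $j$ satisfy*

$$\hat F_j+\psi_j(z)\ge F(z)-\omega\,l^{2/d}.$$

We always take $m$ large enough that $\omega\le1/3$. For vectors $\theta,f\in\mathbb R^N$, define

$$Q_\theta=\max_j(\theta_j+\psi_j),\qquad V_\theta(x)=\max_aQ_\theta(x,a),\qquad\mu_\theta(f)=\max_j(f_j-\theta_j).$$

We call $\theta$ a vector of *prices* and $f$ a *hypothesis*. An index attaining $\mu_\theta(f)$ is *tight* for $f$. Note that $V_f\le V_\theta+\mu_\theta(f)$, and that $V_\theta$ takes values in $[\max\theta-B,\max\theta]$.

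Put $g_0=g^\star-3\omega$. A *certificate* is a vector $f\in[0,B]^N$ with

$$g_0+Q_f\le r+D^\rho V_f\quad\text{on }\mathcal Z.\tag{4}$$

Let $\Theta$ be the set of coefficient vectors of a minimal sup-norm $\omega$-net of $\mathcal F$, with centers in $\mathcal F$. Under Assumption 1, $\Theta$ contains a certificate. Indeed, if $F$ is within $\omega$ of $Q^\star+R$, then Lemma 1 gives $-2\omega\le Q_{\hat F}-Q^\star-R\le\omega$, and Eq. (4) follows from Eq. (1).

**Target schedule.** A *run* has a target $g$ and reports a score $y_t$ at each step. Its *deficit* is the sum of $g-y_t$ over its steps so far. Fix a budget $E\ge1+\sup|y_t|$.

The first action is arbitrary, with $y_1=r_1$. Epoch $e\ge0$ consists of steps $2^e+1,\dots,2^{e+1}$. A run that starts in epoch $e$ after $t$ steps has target

$$g=\frac{y_1+\dots+y_t+5(e+1)E}{t},\quad\text{clipped to }[-1,1].\tag{5}$$

The run stops when its deficit exceeds $E$ or the epoch ends. A fresh run then starts from the current state.

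**Without a simulator.** Put $G=3B+4$, $\kappa=1/(2G^2)$ and $\eta=\omega/(2N)$, and use the budget

$$E=T\omega+4G^2N\log(T^2|\Theta|)/\omega+(2N+1)B.\tag{6}$$

---

**RA-Auction** (one run with target $g$)

Start with $\theta=0$ and $W(f)=1$ for all $f\in\Theta$. At each step $t$:

1. Choose $(a_t,j_t)$ maximizing $\theta_j+\psi_j(x_t,a)$. Write $V_t=V_\theta$.
2. Compute the slacks $\sigma_t(f)=\mu_\theta(f)-(f_{j_t}-\theta_{j_t})\ge0$.
3. Find $c_t>0$ such that the stakes $u_t(f)=(c_t-\sigma_t(f))_+$ have $W$-weighted mean $\eta$.
4. Play $a_t$, report $y_t=r_t$, and set $\delta_t=g+V_t(x_t)-r_t-V_t(x_{t+1})$.
5. Multiply each $W(f)$ by $1+\kappa u_t(f)(\omega+c_t-\delta_t)$.
6. Lower $\theta_{j_t}$ by $c_t$. Then replace each $\theta_j$ by $\min\{\theta_j,\min\theta+B\}$.

---

A hypothesis with slack below $c_t$ bets that the price cut is too deep. If many cuts are too deep for a certificate, its winnings force the total weight up. This can happen only if the agent collects enough reward.

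**With a simulator.** Given $\Theta'\subseteq\Theta$, a demand $0<\beta<|\Theta'|/N$ and a ceiling $\bar\theta$, let $\mathrm{Bal}(\Theta',\beta,\bar\theta)$ be a minimizer of

$$\sum_{f\in\Theta'}\mu_\theta(f)+\beta\sum_j\theta_j\quad\text{over }\theta\le\bar\theta.\tag{7}$$

A run starts with all of $\Theta$ alive and deletes hypotheses in *phases*. A phase that starts with $n_0$ live hypotheses ends after the step in which its deletions reach $n_0/2$. Let $\Theta_n$ be the set left after its first $n$ deletions, ordering simultaneous deletions arbitrarily.

Let $b(n)$ be the number of ones in the binary expansion of $n$, and let $n^-$ be $n$ with its lowest one cleared. With $L=1+\log_2|\Theta|$, define for $n<n_0/2$

$$\beta_n=\frac{n_0}{2N}\Big(1-\frac{b(n)}{2L}\Big),\qquad\theta^0=\mathrm{Bal}(\Theta_0,\beta_0,0),\qquad\theta^n=\mathrm{Bal}(\Theta_n,\beta_n,\theta^{n^-}).$$

The budget is $E=C_2T^{(1-2/d)_+}L^6$, where $C_2$ is a sufficiently large constant.

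---

**RA-Balance** (one run with target $g$)

At each step $t$, with $n$ deletions so far in the current phase:

1. Set $\theta=\theta^n$ and $V_t=V_\theta$. Play an action maximizing $Q_\theta(x_t,\cdot)$.
2. From simulator samples, form an estimate $\hat\rho_t\in[\max\theta-B,\max\theta]$ of $D^\rho V_t(z_t)$, with accuracy $\omega$ and failure probability $T^{-2}$.
3. Set $\delta_t=g+V_t(x_t)-r_t-\hat\rho_t$, and report $y_t=r_t+\hat\rho_t-V_t(x_{t+1})$.
4. Delete every live $f$ with $\mu_\theta(f)+Q_\theta(z_t)-Q_f(z_t)<\delta_t-\omega$.

If no hypothesis remains, keep the last prices until the run stops.

---

### 4.1 Main Theoretical Results

**Theorem 1.** *Under Assumption 1, RA-Auction with $m=\lceil T^{1/(d+4)}\rceil$ satisfies*

$$\mathfrak R_T\le C\,T^{(d+2)/(d+4)}\log^{d+2}T.$$

*The algorithm and the constant $C$ do not depend on $\rho$.*

In all lower bounds, we assume that $M\ge4d+2$ and that $R$ exceeds a constant depending only on $d$. The hard MDPs live on finite grids that depend on $T$. The agent may know $\rho$, and the constants $c>0$ may depend on $\rho$.

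**Theorem 2.** *Suppose $\rho$ is neither the expectation nor the worst case. For every algorithm without a simulator, some MDP with known rewards satisfies Assumption 1 and has*

$$\mathfrak R_T\ge c\,T^{(d+2)/(d+4)}.$$

*The MDP can be chosen to have at most $2d+1$ actions per state. Alternatively, it can have two states and a $d$-dimensional grid of actions. If $\rho$ is a tail measure, the two-state MDP can also be made to satisfy Assumption 2.*

**Theorem 3.** *Suppose $\rho$ is estimable, a weak simulator is available, and Assumption 1 holds.*

*(a) RA-Balance with $m=\lceil T^{1/d}\rceil$ satisfies $\mathfrak R_T=\tilde O(T^{(1-2/d)_+})$.*

*(b) If Assumption 2 also holds, some algorithm satisfies $\mathfrak R_T=O(\log^{d+1}T)$.*

**Theorem 4.** *Suppose $\rho$ is a tail measure. For every algorithm, even one that knows $\mathbb P$ exactly, some MDP with at most $2d+1$ actions per state satisfies Assumption 1 and has $\mathfrak R_T\ge c\,T^{1-2/d}$.*

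Together, these theorems give the table in Section 1. The next result locates the smoothness at which saturation begins when the number of states is bounded.

**Corollary 1.** *Let $k$ be a Matérn kernel with smoothness $\nu>0$, and put $\bar s=\min\{\nu,2\}$. Let $\rho$ be as in Theorem 2. Under Assumption 1 and without a simulator:*

*(a) For MDPs with at most $S$ states, where $S\ge2$ is fixed, the minimax regret is $T^{(d+\bar s)/(d+2\bar s)+o(1)}$.*

*(b) For arbitrary state spaces, it is at most $T^{(1+\tau)/(2+\tau)+o(1)}$, where $\tau=d/\bar s+2d/(2\nu+d)$.*

The proofs are in Appendix B.

## 5 Conclusion

For the SE kernel, we determined the minimax regret exponent of infinite-horizon risk-aware RL without a simulator. For CVaR, we also determined how a weak simulator and closure change it.

Three questions remain open. For Matérn kernels with continuous states, our upper and lower exponents differ. Under closure, our lower bound uses many actions, so better rates may be possible with few actions. Finally, we do not know whether polynomial-time algorithms attain these rates.

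## A Auxiliary Results

### A.1 Nested Risk

The functional $\bar{\mathcal E}$ is monotone, sub-additive, positively homogeneous and translation invariant. We call $\bar{\mathcal E}[\mathbb 1_A]$ the *upper probability* of an event $A$. Upper probabilities obey the union bound. Backward induction gives the following facts.

**(N1)** If a bounded adapted process satisfies $\bar\rho(Z_{t+1})\le Z_t$ at every step, then $\bar{\mathcal E}[Z_{T+1}]\le Z_1$. If also $Z\ge0$ and $Z_1=1$, then $\{\max_tZ_t\ge\lambda\}$ has upper probability at most $1/\lambda$. To see this, freeze the process when it first reaches $\lambda$.

**(N2)** If each $V_t$ is chosen before $x_{t+1}$ is drawn, then $\bar{\mathcal E}\big[\sum_t(D^\rho V_t(z_t)-V_t(x_{t+1}))\big]=0$.

**(N3)** If a transition kernel $\mathbb Q$ satisfies $D^\rho V(z)\le\int V\,d\mathbb Q(\cdot|z)$ for all $z$ and bounded $V$, then $J_T^\pi\le\mathbb E^{\pi,\mathbb Q}[\sum_tr_t]$.

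### A.2 Kernels

For the SE kernel, functions in $\mathcal F$ have uniformly bounded first and second derivatives. Truncating the Taylor expansion of the kernel approximates its feature map to accuracy $\xi$ in dimension $O(\log^d(1/\xi))$. This gives two standard bounds (Zhou, 2002; Srinivas et al., 2010):

- The sup-norm entropy of $\mathcal F$ at scale $\xi$ is $O(\log^{d+1}(1/\xi))$.
- Every Gram matrix $K$ of at most $T$ points satisfies $\log\det(I+\xi^{-2}K)=O(\log^{d+1}(T/\xi))$.

The Matérn RKHS is the Sobolev space of order $\nu+d/2$. By Sobolev embedding, Eq. (3) holds for every $s<\min\{\nu,2\}$. Its sup-norm entropy is $O(\xi^{-2d/(2\nu+d)})$ (Birman & Solomyak, 1967).

Both kernels are Gaussian scale mixtures. Hence $k(y,y')=\varphi(|y-y'|^2)$, where $0<\varphi\le1$ and, for some $c_k>0$,

$$\varphi(a)-\varphi(a')\ge c_k(a'-a)\qquad(0\le a\le a'\le d).\tag{8}$$

### A.3 Risks with Two Outcomes

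**Lemma 2.** *(a) We have $\rho\le\mathbb E$. If $X$ is Bernoulli($p$) and $q\in[\gamma(p),p]$, then $\rho(Y(X))\le qY(1)+(1-q)Y(0)$ for every function $Y$.*

*(b) If $\rho$ is neither the expectation nor the worst case, there are $0\le q_0<q_1\le p_0<p_1<1$ with $\gamma([p_0,p_1])=[q_0,q_1]$. If $\rho$ is also a tail measure, we can require $\gamma(1-p_0)=0$.*

*Proof.* Kusuoka's theorem (Kusuoka, 2001; Jouini et al., 2006) gives

$$\rho=\inf_{\lambda\in\mathcal M}\int_{[0,1]}\mathrm{CVaR}_\alpha\,d\lambda(\alpha)$$

for some set $\mathcal M$ of probability measures, where $\mathrm{CVaR}_0=\operatorname{ess\,inf}$ and $\mathrm{CVaR}_1=\mathbb E$. Thus $\rho\le\mathbb E$.

If $Y(1)\ge Y(0)$, then $\rho(Y(X))=Y(0)+\gamma(p)(Y(1)-Y(0))$, and (a) follows from $q\ge\gamma(p)$. Otherwise it follows from $\rho\le\mathbb E$ and $q\le p$.

For $p<1$, we have $\mathrm{CVaR}_\alpha(X)=(p+\alpha-1)_+/\alpha$, interpreted as zero when $\alpha=0$. This function of $p$ is convex, vanishes at zero, and has slope in $[0,1/(1-p)]$. Hence $\gamma$ is continuous on $[0,1)$ and $\gamma(p)/p$ is nondecreasing. If $\rho\ne\mathbb E$, some $\lambda\in\mathcal M$ charges $[0,1)$, so $\gamma(p)<p$ on $(0,1)$.

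Suppose $\gamma$ vanishes on $[0,1)$. For any bounded $Z$ and $a>\operatorname{ess\,inf}Z$, the bound $Z\le a+C\mathbb 1\{Z>a\}$ gives $\rho(Z)\le a$. So $\rho$ is the worst case.

Under the hypothesis of (b), every $p_1$ close enough to one therefore has $0<q_1:=\gamma(p_1)<p_1$. Any $p_0\in[q_1,p_1)$ has $q_0:=\gamma(p_0)\le q_1p_0/p_1<q_1$. For a tail measure, take $p_0$ and $p_1$ close enough to one that $\gamma(1-p_0)=0$. ∎

## B Proofs

### B.1 Proof of Lemma 1

Index the basis by $j=(i,w)$, where $i\in[M]$ and $w\in(m^{-1}\mathbb Z\cap[-1,2])^d$. Put $K=\Lambda m^{2-s}$ and

$$\tilde\psi_w(y)=-2K\big(|y-w|^2-\operatorname{dist}(w,[0,1]^d)^2\big).$$

Let $\psi_j$ equal $\max\{\tilde\psi_w,-B\}$ on label $i$ and $-B$ on other labels. The maximum of $\tilde\psi_w$ on the cube is zero, and $0\le F\le B$. Therefore

$$\hat F_j=\inf_y\big(F(i,y)-\tilde\psi_w(y)\big)\in[0,B].$$

Fix $z=(i,y)$, take $p$ from Eq. (3), and put $w_0=y+p/(4K)\in[-1,2]^d$. For $h=y'-y$, we have $|h|^s\le m^{-s}+m^{2-s}|h|^2$. Hence

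$$\begin{aligned}F(i,y')-\tilde\psi_w(y')+\tilde\psi_w(y)-F(z)&\ge K|h|^2+4Kh\cdot(w_0-w)-\Lambda m^{-s}\\&\ge-4K|w-w_0|^2-\Lambda m^{-s}.\end{aligned}$$

Taking the infimum over $y'$ gives

$$\hat F_j+\psi_j(z)\ge F(z)-4K|w-w_0|^2-\Lambda m^{-s}.$$

If $l\le(3m+1)^d$, at least $l$ grid points lie within $2\sqrt d\,l^{1/d}/m$ of $w_0$. For these points the error is at most $17d\Lambda m^{-s}l^{2/d}$. For larger $l$, we have $m^{-s}l^{2/d}\ge1$, and every index has error at most $2B$. So $C_1=\max\{17d\Lambda,2B+2\}$ suffices. ∎

### B.2 Proof of Theorem 1

**Step 1: The target schedule.**

**Lemma 3.** *If no run with target $g\le g_0$ ever has deficit above $E$, then $\sum_{t\le T}(g_0-y_t)\le5E(\log_2T+2)$.*

*Proof.* Put $\Delta_t=\sum_{t'\le t}(g_0-y_{t'})$ and $A_e=5(e+1)E$. The unclipped target in Eq. (5) is $g_0+(A_e-\Delta_t)/t$, and $g_0\in[-1,1]$. We show by induction that epoch $e$ starts with $\Delta\le A_e$ and keeps $\Delta\le A_{e+1}$. Initially $\Delta_1\le E\le A_0$.

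Suppose a run starts with $\Delta_t\le A_e$. Then $g\ge g_0$. The stopping rule keeps its deficit at most $2E$, so $\Delta\le A_e+2E$ throughout the run.

Suppose instead that it starts with $A_e<\Delta_t\le A_e+2E$. Then $g_0-2E/t\le g\le g_0$. By hypothesis, the run lasts to the end of the epoch, which takes at most $t$ steps. Throughout it, $\Delta\le\Delta_t+E+2E\le A_{e+1}$.

Only a run of the first kind can be followed by another run in the same epoch. So these two cases cover all runs. ∎

**Step 2: Growth of a certificate's weight.** Steps 2–4 use only that $\Theta\subseteq[0,B]^N$ contains a certificate $f^\star$. Consider a run with $g\le g_0$, and number its steps from one. Write $\theta_t$ and $W_t$ for the prices and weights at the start of step $t$. Write $\mu_t,\sigma_t,u_t$ for the quantities of $f^\star$, and put $U_n=\sum_{t\le n}u_t$.

Line 6 keeps $\max\theta-\min\theta\le B$. So all slacks are at most $2B$, and $c_t\le2B+1$. Also $|\delta_t|\le B+2$. All stakes and $|\omega+c_t-\delta_t|$ are therefore at most $G$, and every multiplier in line 5 lies in $[1/2,3/2]$.

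We have $Q_{f^\star}(z_t)\ge f^\star_{j_t}+\psi_{j_t}(z_t)=V_t(x_t)+\mu_t-\sigma_t$ and $V_{f^\star}\le V_t+\mu_t$. Substituting these into Eq. (4) gives

$$\bar\rho(\delta_t)=g+V_t(x_t)-r_t-D^\rho V_t(z_t)\le\sigma_t.\tag{9}$$

Let $X_t=\kappa u_t(\omega+c_t-\delta_t)$. Since $|X_t|\le1/2$ and $2X_t^2\le\kappa u_t^2$,

$$(1+X_t)^{-1}\le1-\kappa u_t(\omega+c_t-\delta_t)+\kappa u_t^2.$$

The right side is affine and nondecreasing in $\delta_t$. Using Eq. (9) and $u_t(c_t-\sigma_t)=u_t^2$, we obtain

$$\bar\rho\big((1+X_t)^{-1}\big)\le1-\kappa\omega u_t\le e^{-\kappa\omega u_t}.$$

Thus (N1) applies to $e^{\kappa\omega U_n}/W_{n+1}(f^\star)$. We apply it once for each possible starting time, keeping the process constant outside a run that starts then with $g\le g_0$. Outside an event of upper probability $1/T$, every such run satisfies

$$\log W_{n+1}(f^\star)\ge\kappa\omega U_n-2\log T\quad\text{for all }n.\tag{10}$$

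**Step 3: Upper bounding the temporal-difference errors.** By line 3, step $t$ multiplies the total weight by exactly $1+\kappa\eta(\omega+c_t-\delta_t)$. Hence

$$\log W_{n+1}(f^\star)\le\log|\Theta|+\kappa\eta\sum_{t\le n}(\omega+c_t-\delta_t).$$

Combining this with Eq. (10) and $\omega/\eta=2N$ gives

$$\sum_{t\le n}\delta_t\le n\omega+\sum_{t\le n}c_t+\frac{4G^2N\log(T^2|\Theta|)}{\omega}-2NU_n.\tag{11}$$

**Step 4: Upper bounding the price changes.** The cut in line 6 raises $\mu_\theta(f^\star)$ by exactly $u_t$. The clipping leaves it unchanged, because the entries of $f^\star$ differ by at most $B$. So $\mu_{n+1}\le B+U_n$, and every entry of $\theta_{n+1}$ is at least $-B-U_n$. Prices only fall, so

$$\sum_{t\le n}c_t\le\sum_{t\le n}\|\theta_t-\theta_{t+1}\|_1\le N(B+U_n).$$

Since $V_{n+1}\le0$, $V_1\ge-B$ and $\|V_t-V_{t+1}\|_\infty\le\|\theta_t-\theta_{t+1}\|_1$, telescoping gives

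$$\sum_{t\le n}(g-r_t)=\sum_{t\le n}\delta_t+\sum_{t\le n}\big(V_t(x_{t+1})-V_t(x_t)\big)\le\sum_{t\le n}\delta_t+B+N(B+U_n).$$

On inserting Eq. (11), the terms in $U_n$ cancel. The deficit is therefore at most the budget in Eq. (6). The exceptional event contributes at most one to the regret, so Lemma 3 gives

$$\mathfrak R_T\le3T\omega+5E(\log_2T+2)+1=O\Big(\Big(T\omega+\frac{N\log(T|\Theta|)}{\omega}\Big)\log T\Big).\tag{12}$$

For the SE kernel, $\omega\asymp m^{-2}$, $N\asymp m^d$ and $\log|\Theta|=O(\log^{d+1}T)$. The stated choice of $m$ completes the proof. ∎

### B.3 Proof of Theorem 2

**Step 1: The instances.** Write $d=d_1+d_2$. The two versions of the theorem take $d_1=d$ and $d_1=0$, respectively. Let $\Gamma=\{0,1/m,\dots,1\}^d$, with points $y=(v,w)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$.

A state is $(b,v)$ with $b\in\{0,1\}$, and its reward is $b$. The initial state has $b=0$. An action is $(u,w)$, where $u\in\{0,\pm e_1/m,\dots,\pm e_{d_1}/m\}$ keeps $v+u$ on the grid. The state-action pair has label $(b,u)$ and continuous coordinates $(v,w)$. We say that it *probes* $y=(v+u,w)$. The next state is $(b',v+u)$, where $b'$ is Bernoulli($p(y)$).

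Take $q_0,q_1,p_0,p_1$ from Lemma 2, and put $\zeta=q_1-q_0$. For a hidden point $y^\star\in\Gamma$, define

$$\chi(y)=\zeta k(y,y^\star),\qquad h(v)=\max_{(u,w)}\chi(v+u,w),\qquad\mathrm{gap}(v,w)=h(v)-\chi(v,w).$$

The gap lies in $[0,\zeta]$ and vanishes at $y^\star$. At any other grid point, one step in $v$ and a free choice of $w$ reduce the squared distance to $y^\star$ by at least $m^{-2}$. By Eq. (8), the gap there is at least $\epsilon:=c_k\zeta m^{-2}$.

Choose $p(y)\in[p_0,p_1]$ such that $\gamma(p(y))=q_1-\mathrm{gap}(y)$.

**Step 2: The assumptions.** Put $g^\star=q_1$ and $Q^\star=b+\chi(v+u,w)$. Then $V^\star(b,v)=b+h(v)$, and

$$r+D^\rho V^\star=b+h(v+u)+\gamma(p(y))=g^\star+Q^\star.$$

On each label, $Q^\star$ is $b$ plus $\zeta$ times a kernel section. So Assumption 1 holds.

Suppose $d_1=0$ and $\rho$ is a tail measure. If $V(1)\ge V(0)$, then

$$D^\rho V=V(0)+\big(V(1)-V(0)\big)\big(q_1-\zeta+\chi(w)\big).$$

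If $V(1)<V(0)$, then $D^\rho V=V(1)$, because $\gamma(1-p(y))=0$. So Assumption 2 holds.

**Step 3: Hiding the peak.** Let $\mathbb Q_{y^\star}$ draw $b'=1$ with probability $q_1$ after a probe of $y^\star$, and with probability $q_1-\epsilon$ after any other probe. In each case this probability lies in $[\gamma(p(y)),p(y)]$. Let $n(y^\star)$ be the number of probes of $y^\star$. Lemma 2(a) and (N3) give

$$\mathfrak R_T\ge\epsilon\big(T-\mathbb E_{\mathbb Q_{y^\star}}n(y^\star)\big).$$

Let $\mathbb Q_0$ use $q_1-\epsilon$ after every probe. This law does not depend on $y^\star$, so some $y^\star$ has $\mathbb E_{\mathbb Q_0}n(y^\star)\le T/m^d$. For that point, the chain rule gives

$$\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_{y^\star})\le\frac{T\epsilon^2}{m^dq_1(1-q_1)}.$$

Take $m=\lceil CT^{1/(d+4)}\rceil$, with $C$ large enough that this is at most $1/8$ and $m^d\ge4$. Pinsker's inequality yields $\mathbb E_{\mathbb Q_{y^\star}}n(y^\star)\le T/4+T/4$. Hence $\mathfrak R_T\ge\epsilon T/2\ge cT^{(d+2)/(d+4)}$. ∎

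### B.4 Proof of Theorem 3

**Step 1: Balanced prices.** For $\beta>0$, call $\theta$ *$\beta$-balanced for $\Theta'$* if, for every $I\subseteq[N]$, at least $\beta|I|$ members of $\Theta'$ have a tight index in $I$.

**Lemma 4.** *A minimizer $\theta=\mathrm{Bal}(\Theta',\beta,\bar\theta)$ exists and is $\beta$-balanced for $\Theta'$. The set $I_0=\{j:\theta_j<\bar\theta_j\}$ is a proper subset of $[N]$. If $\bar\theta$ is $\bar\beta$-balanced for some $\bar\Theta\supseteq\Theta'$, with $\bar\beta>\beta$, then*

$$|I_0|\le|\bar\Theta\setminus\Theta'|/(\bar\beta-\beta).$$

*Proof.* The objective in Eq. (7) is at least $(|\Theta'|-\beta N)(-\min\theta)$. It therefore attains its minimum on $\{\theta\le\bar\theta\}$.

Lower the prices on $I$ by a small amount $h$. The objective changes by $h(n_I-\beta|I|)$, where $n_I$ counts the hypotheses with a tight index in $I$. Optimality gives $n_I\ge\beta|I|$.

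Raising the prices on $I_0$ slightly is also feasible. The same reasoning shows that at most $\beta|I_0|$ hypotheses have all their tight indices in $I_0$. Since $\beta N<|\Theta'|$, we get $I_0\ne[N]$.

Finally, at least $\bar\beta|I_0|-|\bar\Theta\setminus\Theta'|$ members of $\Theta'$ have a $\bar\theta$-tight index in $I_0$. Each of them satisfies $\mu_\theta(f)>\mu_{\bar\theta}(f)$, so all its $\theta$-tight indices lie in $I_0$. Comparing the two counts proves the bound. ∎

**Step 2: Many indices are nearly active.**

**Lemma 5.** *If $\theta$ is balanced for a subset of $\Theta$, then for every $z$ and $l\in[N]$, at least $l$ indices satisfy $\theta_j+\psi_j(z)\ge Q_\theta(z)-\omega l^{2/d}$.*

*Proof.* Let $j_0$ attain $Q_\theta(z)$. It is tight for some $\hat F\in\Theta$. With $\mu=\mu_\theta(\hat F)$, we have $\theta\ge\hat F-\mu$ and

$$Q_\theta(z)=\hat F_{j_0}+\psi_{j_0}(z)-\mu\le F(z)-\mu.$$

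Now apply Lemma 1 to $F$. ∎

Within a phase, $\beta_{n^-}-\beta_n=n_0/(4NL)$. By Lemma 4, $\theta^n$ and $\theta^{n^-}$ differ on a proper subset $I_0$ of size at most $4NL(n-n^-)/n_0$.

If $I_0$ is nonempty, apply Lemma 5 to $\theta^{n^-}$ with $l=|I_0|+1\le2|I_0|$. At least one of those $l$ indices keeps its price. Hence

$$0\le Q_{\theta^{n^-}}-Q_{\theta^n}\le\omega\big(8NL(n-n^-)/n_0\big)^{2/d}.\tag{13}$$

**Step 3: Upper bounding the temporal-difference errors.** Outside an event of upper probability $1/T$, all estimates $\hat\rho_t$ are accurate. Work on that event, and consider a run with $g\le g_0$. Eq. (4) gives

$$\delta_t\le\mu_\theta(f^\star)+Q_\theta(z_t)-Q_{f^\star}(z_t)+\omega$$

for a certificate $f^\star$. So $f^\star$ is never deleted, and the run has at most $L$ phases.

Suppose step $t$ deletes $\ell_t$ hypotheses, and put $l=1+\lfloor\ell_t/\beta_n\rfloor$. If $l\le N$, balance provides more than $\ell_t$ live hypotheses with a tight index among the $l$ indices of Lemma 5 at $z_t$. Each satisfies

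$$\mu_\theta(f)+Q_\theta(z_t)-Q_f(z_t)\le\omega l^{2/d}.$$

One of them survives, so $\delta_t\le2\omega l^{2/d}$. If $l>N$, the same bound holds because $\omega N^{2/d}\ge C_1\ge B+2\ge\delta_t$. Since $\beta_n\ge n_0/(4N)$,

$$\delta_t\le2\omega(1+4N\ell_t/n_0)^{2/d}.$$

The ratios $\ell_t/n_0$ sum to at most one in each phase. For at most $T$ nonnegative numbers $a_t$,

$$\sum_ta_t^{2/d}\le T^{(1-2/d)_+}\Big(\sum_ta_t\Big)^{2/d}.\tag{14}$$

Here $N\asymp T$ and $\omega\asymp T^{-2/d}$. Every partial sum of the $\delta_t$ is therefore $O(T^{(1-2/d)_+}L^{2/d})$.

**Step 4: Upper bounding the price changes.** Suppose the deletion count rises from $n$ to $n'$ within a phase, and let $2^{i_t}$ be the highest bit that changes. Both counts reduce to the same integer by clearing distinct bits of value at most $2^{i_t}$. Summing Eq. (13) along the two chains gives

$$\|V_t-V_{t+1}\|_\infty\le C\omega\big(NL\,2^{i_t}/n_0\big)^{2/d}.$$

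In one phase, bit $2^i$ is the highest changed bit at most $n_0/2^i$ times. So the ratios $2^{i_t}/n_0$ sum to at most $L$ per phase and $L^2$ per run. By Eq. (14), these changes cost $O(T^{(1-2/d)_+}L^{6/d})$ in total.

All prices are nonpositive, and $\max\theta^0=0$ by Lemma 4. Hence $V_t-V_{t+1}\le B$ when a phase ends, and the endpoint terms of a telescoping sum contribute at most $B$. Since

$$g-y_t=\delta_t+V_t(x_{t+1})-V_t(x_t),$$

Steps 3 and 4 show that the deficit never exceeds $E$, provided $C_2$ is large enough.

Lemma 3 now gives $\sum_t(g^\star-y_t)\le3T\omega+5E(\log_2T+2)$. Moreover, for $t\ge2$,

$$y_t-r_t=\big(\hat\rho_t-D^\rho V_t(z_t)\big)+\big(D^\rho V_t(z_t)-V_t(x_{t+1})\big).$$

The first terms sum to at most $T\omega$ on the good event. The second terms contribute nothing under $\bar{\mathcal E}$, by (N2). The exceptional event contributes $O(1)$. Sub-additivity gives $\mathfrak R_T=O(T\omega+E\log T)$, which proves (a).

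**Step 5: Closure.** Put $\xi=T^{-2}$. Take a finite set of pairs $(g,F)$, with $g\in[0,1]$ and $\|F\|_{\mathcal H}\le R$, that approximates every such pair within $\xi$ in both coordinates, using the sup norm for $F$. Write $V_F=\max_aF$. By Assumption 2, the residual

$$e=g+F-r-D^\rho V_F$$

has RKHS norm at most a constant $C_3$.

At every visited pair, estimate all residuals to accuracy $\xi$, with joint failure probability $T^{-2}$. Call $(g,F)$ *consistent* if all its estimates so far have absolute value at most $4\xi$. Select the consistent pair with the largest $g$, and act greedily for $F$. Select again only after a step at which its estimated residual exceeds $2/T$. If no pair is consistent, select arbitrarily.

Suppose all estimates are accurate. The approximation of $(g^\star,Q^\star)$ has $|e|\le3\xi$, so it stays consistent. Every selected pair therefore has $g\ge g^\star-\xi$.

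Let $e_i$ be the residual of the $i$th selected pair, and let $z^{(i)}$ be the point at which that pair is abandoned. Then $e_i(z^{(i)})\ge1/T$, while $|e_i(z^{(j)})|\le5\xi$ for $j<i$. With $\phi$ the feature map of $\mathcal H$, put

$$\Sigma_i=\xi^2I+\sum_{j<i}\phi(z^{(j)})\otimes\phi(z^{(j)}).$$

We have $\|e_i\|_{\Sigma_i}^2\le\xi^2(C_3^2+25T)\le T^{-2}$. By Cauchy–Schwarz, $\|\phi(z^{(i)})\|_{\Sigma_i^{-1}}\ge1$. Each new selection thus at least doubles $\det(I+\xi^{-2}K)$, where $K$ is the Gram matrix of the points $z^{(j)}$. By Appendix A.2, there are $O(\log^{d+1}T)$ selections.

Finally, for the current pair,

$$g-r_t=e(z_t)+\big(D^\rho V_F(z_t)-V_F(x_{t+1})\big)+\big(V_F(x_{t+1})-V_F(x_t)\big).$$

The first term is at most $3/T$, except once per selection, when it is $O(1)$. The second is handled by (N2). The third telescopes to at most $2R$ per selection. The exceptional event again contributes $O(1)$, which proves (b). ∎

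### B.5 Proof of Theorem 4

**Step 1: The instances.** Fix $p\in(0,1)$ with $\gamma(p)=0$. Use the grid $\Gamma$ and the moves $u$ of Appendix B.3, with $d_1=d$. Put $\epsilon=c_km^{-2}$, and hide a point $v^\star\in\Gamma$. Each $v\in\Gamma$ carries three states.

- At $(\mathrm{hub},v)$ there is one action. It leads to $(\mathrm{move},v)$ with probability $p$ and to $(\mathrm{rest},v)$ otherwise. Its reward is $\epsilon(1-\gamma(1-p))$ if $v=v^\star$, and zero otherwise.
- At $(\mathrm{rest},v)$ there is one action. It has reward $\epsilon$ and leads to $(\mathrm{hub},v)$.
- At $(\mathrm{move},v)$, action $u$ has reward zero and leads to $(\mathrm{hub},v+u)$.

This uses $2d+3\le M$ labels. The process starts at a fixed hub, and its transitions do not depend on $v^\star$.

**Step 2: Realizability.** Put $\chi=k(\cdot,v^\star)$, $g^\star=\epsilon/2$, and

$$Q^\star(\mathrm{hub},v)=\chi(v),\quad Q^\star(\mathrm{rest},v)=\chi(v)+\tfrac\epsilon2,\quad Q^\star(\mathrm{move},v,u)=\chi(v+u)-\tfrac\epsilon2.$$

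On each label, this is a kernel section plus a constant. Eq. (1) is immediate at rest and move states.

If $v\ne v^\star$, a step towards $v^\star$ raises $\chi$ by at least $\epsilon$, by Eq. (8). So $V^\star(\mathrm{move},v)\ge V^\star(\mathrm{rest},v)$. Since $\gamma(p)=0$, the risk ignores the better outcome, and

$$D^\rho V^\star(\mathrm{hub},v)=\chi(v)+\epsilon/2.$$

At $v^\star$, the move state is worse than the rest state by exactly $\epsilon$, so

$$D^\rho V^\star(\mathrm{hub},v^\star)=\chi(v^\star)-\epsilon/2+\epsilon\gamma(1-p).$$

Adding the hub rewards verifies Eq. (1) in both cases.

**Step 3: The search.** Run the algorithm on the MDP whose hub rewards are all zero. It visits at most $T$ hubs, so some hub $v^\star$ is visited with probability at most $T/m^d$. This probability is the same in the instance that hides $v^\star$, because the observations agree until that visit.

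In that instance, rest states yield expected reward at most $\epsilon(1-p)T/2$. Hubs yield at most $\epsilon T^2/m^d$. By $\rho\le\mathbb E$ and (N3),

$$\mathfrak R_T\ge\epsilon T\big(p/2-T/m^d\big).$$

Taking $m=\lceil(4T/p)^{1/d}\rceil$ gives $\mathfrak R_T\ge p\epsilon T/4\ge cT^{1-2/d}$. ∎

### B.6 Proof of Corollary 1

**Upper bounds.** Fix $s<\bar s$, so that $N\asymp\omega^{-d/s}$. For (b), substitute the Matérn entropy bound into Eq. (12), optimize $\omega$, and let $s\uparrow\bar s$.

For (a), replace $\Theta$ by the set of vectors with entries in $\omega\mathbb Z\cap[0,B]$ and at most $S$ nonzero entries. Then $\log|\Theta|=O(S\log(N/\omega))$.

This set contains a certificate. Put $F=Q^\star+R$. For each state, apply Lemma 1 with $l=1$ at its optimal action to obtain one index. Define $f$ by rounding $\hat F$ down at these indices and setting the other entries to zero. Then $Q_f\le Q^\star+R$ and $V_f\ge V^\star+R-2\omega$, which gives Eq. (4).

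Eq. (12) now gives regret $\tilde O(T\omega+\omega^{-1-d/s})$. The best choice of $\omega$ yields $\tilde O(T^{(d+s)/(d+2s)})$. Let $s\uparrow\bar s$.

**Lower bound.** The proof of Theorem 2 uses only the form of $k$ given in Appendix A.2 and Eq. (8). Its two-state version therefore settles the case $\nu\ge2$.

For $\nu<2$, use the same two-state construction with a narrow bump, as in Scarlett et al. (2017):

$$\chi(w)=\epsilon\,\chi_0\big(m(w-y^\star)\big),\qquad\epsilon=c'm^{-\nu}.$$

Here $\chi_0$ is smooth, is supported in the open unit ball, and has $\chi_0(0)=1$. For small $c'$, Sobolev scaling bounds the RKHS norm of $\chi$ by one, and $\epsilon\le\zeta$. The gap is exactly $\epsilon$ at every grid point other than $y^\star$. Step 3 of Appendix B.3 with $m\asymp T^{1/(d+2\nu)}$ gives $\mathfrak R_T\ge cT^{(d+\nu)/(d+2\nu)}$. ∎
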